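# Testing causal influence across subjects: a finite-sample Student test for right-skewed scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-to-back regression (B2B) and related cross-validated methods return one score per subject, and a factor is declared causal when these scores are significant across subjects. This last step is hard to justify because i) the null scores are centered but not symmetric and ii) subjects are few and differ from one another. Call a score $T$ *right-skewed* if $\mathbb E[T;\,|T|\le a]\le 0$ for all $a>0$. For any number of independent right-skewed scores with maximum $M$, we prove that

$$\mathbb P\left(\frac{\sum_s T_s-M}{\sqrt{\sum_s T_s^2+M^2}}\ge z\right)\le 1-\Phi(z)\qquad\text{for all } z>0 .$$

No moments or common distribution are needed, and the resulting one-sided test has the limiting local power of Student's test. A randomized refinement has size exactly $\alpha$ whenever the scores are symmetric. We then show that a Gaussian quadratic form is right-skewed when its positive eigenvalues majorize the magnitudes of its negative ones. The tests are therefore valid in finite samples for cross-validated Mahalanobis distances under independent Gaussian noise. They are also valid for B2B, with any fixed number of subjects, as the number of trials grows. The B2B result assumes fixed dimensions, a non-adaptive decoder penalty, an unpenalized second regression, and a condition on the other factors that holds, for example, when their effects are weak.

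## 1 Introduction

Experimental sciences usually establish an effect in two steps: they measure it in each subject, and then test whether it recurs across subjects. Back-to-back regression (King et al., 2020) addresses the first step. It decodes correlated factors from multidimensional observations, regresses the decoded values on the true factors, and returns a score that is centered at zero for a non-causal factor. For the second step, its authors suggest a test across subjects, as is customary in multivariate neuroimaging (Allefeld et al., 2016). Two obstacles stand in the way of a guarantee.

First, a zero mean is not enough. No test that is valid for all centered distributions has power above its level (Bahadur & Savage, 1956). The classical finite-sample guarantees for Student's test, the Wilcoxon test and the sign-flip test all require symmetry. Averaging over data splits destroys this symmetry.

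Second, the central limit theorem may not help. A study has thousands of trials but often only a few dozen subjects. Their noise levels differ, so that a handful of them may dominate the group statistic.

Here, we introduce the *mirror test*, which replaces symmetry with a one-sided condition. In its simplest form, it adds one fictitious subject, whose score is minus the largest observed score, and compares the self-normalized sum with a normal quantile. It is valid for any number of independent right-skewed scores. To our knowledge, the underlying inequality is new even for symmetric scores.

This paper concerns the null hypothesis that a factor has no influence in any subject. It does not estimate the proportion of subjects in whom the factor has an influence, which is a separate problem (Allefeld et al., 2016).

After describing the test and its guarantees (Section 2), we show that its condition holds for a large family of Gaussian quadratic forms (Section 3.1). We then apply it to B2B (Section 3.2) and to scores cross-validated over runs (Section 3.3). Finally, we show that the two-sided Wilcoxon test can fail on B2B scores (Section 3.4).

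## 2 THE MIRROR TEST

We observe independent scores $T_1,\dots,T_S$ from $S$ subjects. We say that a score $T$ is **right-skewed** if

$$\mathbb E\big[T\,\mathbf 1\{|T|\le a\}\big]\le 0\qquad\text{for every } a>0. \tag{1}$$

For a centered score, this says that $\mathbb E[T;\,T>a]\ge\mathbb E[\,|T|;\,T<-a]$: beyond any threshold, the right tail outweighs the left. Every symmetric variable satisfies (1). So do centered chi-square and log-normal variables (Theorem 4).

**The goal** is to test the hypothesis that all scores are right-skewed, against a shift toward positive values. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

### 2.1 ALGORITHM

For observed scores $t=(t_1,\dots,t_S)$ with maximum $M$, define the ordinary and mirrored self-normalized sums

$$R=\frac{\sum_s t_s}{\sqrt{\sum_s t_s^2}},\qquad Z=\frac{\sum_s t_s-M}{\sqrt{\sum_s t_s^2+M^2}}, \tag{2}$$

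with $0/0=0$. Student's statistic is an increasing function of $R$. The simple mirror test rejects when $Z\ge z_\alpha$, for $\alpha<1/2$.

Its refinements use the likelihood ratio of a logistic regression of the signs of the scores on their magnitudes:

$$L(\theta)=\prod_s\big(1+\tanh(\theta t_s)\big)=\frac{\exp(\theta\sum_s t_s)}{\prod_s\cosh(\theta t_s)}. \tag{3}$$

Adding a subject with score $-t_s$ multiplies $L$ by $1-\tanh(\theta t_s)$. For each $t_s\neq0$, let

$$A_s^-=\int_{-\infty}^0L(\theta)\big(1-\tanh(\theta t_s)\big)\,d\theta,\qquad A_s^+=\int_0^{\infty}L(\theta)\big(1-\tanh(\theta t_s)\big)\,d\theta. \tag{4}$$

Let $*$ index a largest score. The *mirror p-value* is $p_*=A_*^-/(A_*^-+A_*^+)$ if $M>0$, and $p_*=1$ otherwise. The *randomized mirror test* rejects with probability

$$\pi_\alpha(t)=\alpha+\sum_{s:\,t_s\ne0}t_s\,\min\big\{\alpha A_s^+,\ (1-\alpha)A_s^-\big\}. \tag{5}$$

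---

**Algorithm 1:** Mirror test.

**Input:** scores $t_1,\dots,t_S$ and a level $\alpha$.

1. Compute $Z$ from (2).
2. Compute the one-dimensional integrals (4).
3. **Return** the statistic $Z$, the p-value $p_*$ and the rejection probability $\pi_\alpha$.

---

All three outputs are unchanged when the scores are multiplied by a common positive constant.

### 2.2 THEORETICAL GUARANTEES

**Theorem 1** (Finite-sample validity). *Let $S\ge1$ and $0<\alpha<1$. For every $t\in\mathbb R^S$,*

$$\mathbf 1\{p_*\le\alpha\}\le\pi_\alpha(t)\le1 .$$

*If $T_1,\dots,T_S$ are independent and right-skewed, then $\mathbb E\,\pi_\alpha(T)\le\alpha$, and hence $\mathbb P(p_*\le\alpha)\le\alpha$. If they are independent and symmetric, then $\mathbb E\,\pi_\alpha(T)=\alpha$.*

*Proof.* See Appendix A.1. □

Each term of the sum in (5) has nonpositive expectation under (1). The main point of the proof is that (5) always lies between 0 and 1.

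**Theorem 2** (Gaussian tail bound). *Whenever $Z>0$, we have $p_*\le\bar\Phi(Z)$. For independent right-skewed scores,*

$$\mathbb P(Z\ge z)\le\bar\Phi(z)\quad(z>0),\qquad\qquad \mathbb P(R\ge z)\le\frac{24\,\phi(z)}{z-1}\quad(z>1). \tag{6}$$

*If $M$ is replaced by $cM$ in the numerator of $Z$, with $c<1$, then for every $z>0$ the first bound fails for some number of independent fair signs.*

*Proof.* See Appendix A.2. □

The second bound concerns the uncorrected statistic. It shows that the right tail of $R$ exceeds the normal tail by at most an absolute constant factor.

The next result shows that allowing skewness costs no power in two standard asymptotic senses.

**Proposition 3** (Power). *Let $S\to\infty$.*

*(i) Let $T_s=\delta/\sqrt S+e_s$, with $e_s$ i.i.d., centered and of variance $\sigma^2\in(0,\infty)$. The power of the simple mirror test tends to $\Phi(\delta/\sigma-z_\alpha)$, as does that of Student's test.*

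*(ii) Let the $T_s$ be i.i.d. $\mathcal N(\mu,\sigma^2)$ with $\mu>0$. Let $I$ be the Kullback–Leibler divergence of this law from its symmetrization. Then $S^{-1}\log p_*\to-I$ almost surely. No p-value that is valid for all independent symmetric scores decays at a faster exponential rate.*

*Proof.* See Appendix A.3. □

## 3 APPLICATION TO CROSS-VALIDATED SCORES

### 3.1 GAUSSIAN QUADRATIC FORMS

With a linear decoder, a cross-validated score is approximately a quadratic form in the noise. This form has eigenvalues of both signs, and it is a sum over sensor directions with unknown weights. Condition (1) is not preserved by independent sums: a centered Bernoulli(0.4) variable satisfies it, but the sum of two copies does not. We therefore work in a smaller class.

Let $\mathcal K$ be the set of laws of $f(\xi)-\mathbb Ef(\xi)$, where $\xi$ is a standard Gaussian vector of any dimension and $f$ is convex and integrable. Let $\mathcal M$ be the weak closure of the convex hull of $\mathcal K$.

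Recall that a vector $\lambda$ *majorizes* $\nu$ if their sums are equal and, for each $k$, the $k$ largest entries of $\lambda$ sum to at least as much as the $k$ largest entries of $\nu$.

**Theorem 4** (Skewness of quadratic forms). *The class $\mathcal M$ is closed under independent sums, nonnegative scaling and mixtures, and all its members are right-skewed. If $\lambda,\nu\in[0,\infty)^d$ and $\lambda$ majorizes $\nu$, then $\mathcal M$ contains the law of*

$$\sum_{r=1}^d\lambda_r\xi_r^2-\sum_{r=1}^d\nu_r\xi_r'^2,$$

*where the $\xi_r,\xi'_r$ are independent standard normal variables.*

*Proof.* See Appendix A.4. □

### 3.2 BACK-TO-BACK REGRESSION

Each subject provides $n$ trials from the model

$$y_i=x_iB_n+\varepsilon_i, \tag{7}$$

with row vectors $x_i\in\mathbb R^{d_x}$ and $y_i\in\mathbb R^{d_y}$. In the notation of King et al. (2020), $B_n=EF$, and $\varepsilon_i$ collects the source and sensor noise. Factor $j$ is non-causal when row $j$ of $B_n$ is zero.

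B2B splits the trials at random into halves $(X_1,Y_1)$ and $(X_2,Y_2)$, and computes

$$\hat G=(Y_1^\top Y_1+\Lambda_Y)^{-1}Y_1^\top X_1,\qquad \hat H=(X_2^\top X_2)^{-1}X_2^\top Y_2\hat G. \tag{8}$$

The score is the average of $\hat H_{jj}$ over $m$ independent splits, and is set to zero if an inverse does not exist. We leave the second regression unpenalized, since a penalty there would in general shift the null mean.

We assume the following for each subject.

- The dimensions $d_x,d_y$ and the number of splits $m$ are fixed, and $B_n$ is bounded.
- The pairs $(x_i,\varepsilon_i)$ are i.i.d. from a fixed law, with $x_i$ independent of $\varepsilon_i$.
- The factors have finite fourth moments, and $\Sigma_X=\mathbb E\,x_i^\top x_i$ is invertible.
- The noise is centered, with invertible covariance $\Sigma$.
- The penalty $\Lambda_Y\succeq0$ is deterministic, and $\Lambda_Y/n\to\Lambda$.

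**Theorem 5** (Validity for B2B). *Consider a fixed number of independent subjects, whose dimensions, distributions and parameters may all differ. Suppose that in each subject factor $j$ is non-causal and at least one of the following holds:*

*(a) the other effects are weak or absent: $B_n\to0$;*

*(b) factor $j$ covaries with the signal: $\sqrt n\,\|e_j^\top\Sigma_XB_n\|\to\infty$;*

*(c) the factors are centered Gaussian and $\Lambda=0$.*

*Then $\limsup\mathbb E\,\pi_\alpha(T)\le\alpha$ as the number of trials of every subject tends to infinity. The same bound holds for $\mathbb P(p_*\le\alpha)$ and, when $\alpha<1/2$, for $\mathbb P(Z\ge z_\alpha)$.*

*Proof.* See Appendix A.6. □

Case (a) includes the global null. Case (b) is the situation for which B2B was designed, where a non-causal factor is decodable through its collinearity with causal ones. Case (c) allows every bounded sequence of effects of the other factors.

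### 3.3 CROSS-VALIDATION OVER RUNS

With Gaussian noise and a decoder whitened from residuals, no limit is needed. Suppose that a subject provides $K\ge2$ runs $Y_k=X_kB+N_k$. The designs are fixed and have full column rank, and all noise rows are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible.

Let $\hat B_k$ be the least-squares estimate in run $k$. Let $\Omega\succeq0$ be any matrix computed from the least-squares residuals, such as a regularized inverse covariance. For nonzero $c,c'\in\mathbb R^{d_x}$, define

$$T=\sum_{k\ne k'}c^\top\hat B_k\,\Omega\,\hat B_{k'}^\top c'. \tag{9}$$

**Theorem 6** (Any number of trials and sensors). *If $c^\top B=0$, then $T$ is right-skewed in each of the following cases:*

*(a) $c'=c$;*

*(b) all runs have the same design $X$, and $c'=X^\top Xc$.*

*Theorems 1 and 2 therefore apply to such scores from independent subjects.*

*Proof.* See Appendix A.7. □

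Up to scaling, case (a) is the cross-validated Mahalanobis distance (Walther et al., 2016), or cross-validated MANOVA for one contrast (Allefeld & Haynes, 2014). Case (b) with $c=e_j$ is leave-one-run-out B2B with the decoder $\hat G=\Omega Y_1^\top X_1$.

### 3.4 COMPARISON WITH STANDARD TESTS

King et al. (2020, Appendix A.4) suggest testing B2B scores across subjects with the procedure of their experiments, which use a two-sided Wilcoxon test. This test responds to skewness as well as to the mean.

Take identically distributed subjects with one factor, one sensor and no effect. By Appendix A.6, each rescaled score converges as $n\to\infty$ to $T=\xi_0^2-m^{-1}\sum_{k=1}^m\xi_k^2$. For two independent copies, and independent standard exponential variables $\mathcal E_k$,

$$\mathbb P(T+T'>0)=\mathbb P\Big(\mathcal E_0>\frac1m\sum_{k=1}^m\mathcal E_k\Big)=\Big(1+\frac1m\Big)^{-m}.$$

This is below $1/2$ for every $m\ge2$. The signed-rank statistic divided by $\binom S2$ converges to this probability, while its acceptance interval shrinks to $1/2$. The false-positive rate of the two-sided test therefore tends to **one** as $n\to\infty$ and then $S\to\infty$. These rejections are in the negative direction. The example concerns the B2B coefficients, and says nothing about the correlation-based results reported in that paper.

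The simple mirror test does have a finite-sample cost. If $M$ is a quarter of $(\sum_st_s^2)^{1/2}$, which is typical of about 90 Gaussian scores, it rejects at level 5% when $R\ge1.95$, instead of $1.645$. The test based on $p_*$ rejects at least as often, and the randomized test uses the full level at every symmetric null.

## 4 RELATED WORK

Group tests on decoding scores have been examined mainly by simulation (Stelzer et al., 2013; Allefeld et al., 2016), and Jamalabadi et al. (2016) documented the asymmetry of cross-validated accuracies. The usual remedy is to permute labels and refit within each subject. That requires exchangeable labels, which a non-causal factor does not have when it is collinear with a causal one.

For symmetric scores, the sign-flip test is valid (Fisher, 1935). The work of Efron (1969), Eaton (1974) and Pinelis (1994) led to the bound $\mathbb P(R\ge z)\le C\bar\Phi(z)$, whose best constant is about 3.18 (Bentkus & Dzindzalieva, 2015). Theorem 2 extends a bound of this type beyond symmetry, with a larger constant, and obtains the constant 1 after mirroring. Bakirov & Székely (2005) proved Student's test conservative at small levels for Gaussian scale mixtures. Ibragimov & Müller (2010) and Canay et al. (2017) developed inference with few large groups, which is the regime of Theorem 5. All these results need symmetric scores or symmetric limits.

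Without symmetry, Edgeworth expansions indicate that positive skewness makes the upper-tailed Student test conservative in large samples (Hall, 1987). Bercu & Touati (2008) obtained exponential self-normalized bounds under a weaker relative of (1), which they call "heavy on left". Pinelis (2009) used two-point decompositions to bound modified self-normalized sums whose denominators depend on the unknown distribution.

For variables with a known lower bound, the test of Gaffke (2005) also adds one unfavorable observation, and was recently proved valid (Vlassis & Thomas, 2026). Zhu & Duchi (2026) establish finite-sample mean tests through leave-one-out duality. We borrow from them the idea of certifying a test by a sum of terms, each with nonpositive mean given the other observations. Our certificate also depends on the magnitude of the omitted score, and it is itself the test. Its form is modeled on the solution of Stein's (1972) equation for a half-line. When all magnitudes are equal, $p_*$ reduces to the sign-test p-value through the classical beta–binomial identity.

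Finally, Kwapień (1994) deduced from Ehrhard's inequality that the median of a convex function of a Gaussian vector is at most its mean. The first part of Theorem 4 builds on that argument. We have not found its extension to indefinite forms in the literature.

## 5 CONCLUSION

We gave a one-sided test that is valid for any number of independent right-skewed scores and keeps the limiting local power of Student's test. We also showed that cross-validation produces this kind of skewness for linear decoders: exactly for Gaussian run-wise scores, and in the many-trial limit for B2B under the conditions of Theorem 5.

We do not prove that the uncorrected Student test has level $\alpha$ for these scores. Our skewness results also do not cover accuracies, correlations, or penalties tuned on the training labels.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

**The expectation.** Let $h:(0,\infty)\to[0,\infty)$ be nonincreasing, with $xh(x)$ bounded. Each set $\{h>v\}$ with $v>0$ is empty or a bounded interval starting at zero. Writing $h=\int_0^\infty\mathbf 1\{h>v\}\,dv$, Fubini's theorem and (1) give

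$$\mathbb E\big[T\,h(|T|);\ T\ne0\big]\le0 \tag{10}$$

for right-skewed $T$, with equality for symmetric $T$.

The integrand in (4) equals

$$\operatorname{sech}^2(\theta t_s)\prod_{r\ne s}\big(1+\tanh(\theta t_r)\big). \tag{11}$$

With the other scores fixed, $A_s^\pm$ thus depend only on $|t_s|$, are nonincreasing in $|t_s|$, and are at most $2^{S-1}/|t_s|$. The minimum in (5) inherits these three properties. We apply (10) to each term of (5), conditionally on the other scores. This gives $\mathbb E\pi_\alpha\le\alpha$, with equality under symmetry.

**Two identities.** It remains to prove the pointwise bounds. Zero scores do not affect (5), so we discard them. If none remain, then $\pi_\alpha=\alpha$ and $p_*=1$.

Put $g_s(\theta)=t_s(1-\tanh(\theta t_s))$. This function has the sign of $t_s$ and is nonincreasing in $\theta$. Since $L'=L\sum_sg_s$ and $L(0)=1$,

$$\sum_st_sA_s^-=1-L(-\infty),\qquad\sum_st_sA_s^+=L(+\infty)-1. \tag{12}$$

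Replacing $t$ by $-t$ exchanges $A_s^+$ and $A_s^-$, so

$$\pi_\alpha(-t)=1-\pi_{1-\alpha}(t). \tag{13}$$

**The range of $\pi_\alpha$.** If all scores are positive, then $L(-\infty)=0$ and

$$\alpha\le\pi_\alpha\le\alpha+(1-\alpha)\sum_st_sA_s^-=1.$$

The case where all scores are negative follows from (13).

Suppose that both signs occur. Then $L(\pm\infty)=0$ and $C=\int L$ is finite. Let $\Theta$ have density $L/C$, and let $p=\mathbb P(\Theta<0)$. Replacing $t$ by $-t$ changes $p$ to $1-p$, so by (13) we may assume $\alpha\ge p$. Define

$$d_s(\alpha)=t_s\big((1-\alpha)A_s^--\alpha A_s^+\big)=C\,\mathbb E\big[(\mathbf 1\{\Theta<0\}-\alpha)\,g_s(\Theta)\big].$$

By (12), $\sum_sd_s(p)=1$. Moreover,

$$d_s(p)=C\operatorname{Cov}\big(\mathbf 1\{\Theta<0\},\,g_s(\Theta)\big)\ge0,$$

because both functions are nonincreasing in $\Theta$. We now identify each term of (5).

- If $t_s<0$, then $d_s(\alpha)\ge d_s(p)\ge0$. The term equals $(1-\alpha)t_sA_s^-$.
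- If $t_s>0$, then $d_s(\alpha)\le d_s(p)$. The term equals $(1-\alpha)t_sA_s^--\max\{d_s(\alpha),0\}$.

Summing and using (12),

$$\pi_\alpha=1-\sum_{s:\,t_s>0}\max\{d_s(\alpha),0\}.$$

The last sum lies between $0$ and $\sum_sd_s(p)=1$. Hence $0\le\pi_\alpha\le1$.

**The p-value.** Since $t_s\le t_*$, formula (4) gives $A_s^-\le A_*^-$ and $A_s^+\ge A_*^+$. If $p_*\le\alpha$, then $(1-\alpha)A_*^-\le\alpha A_*^+$, so every minimum in (5) equals $(1-\alpha)A_s^-$. Also $M>0$, so $L(-\infty)=0$. By (12), $\pi_\alpha=1$. □

## A.2 PROOF OF THEOREM 2

**The mirrored statistic.** Let $\tilde t=(t_1,\dots,t_S,-M)$, $a=\sum_s\tilde t_s$ and $v^2=\sum_s\tilde t_s^2$, so that $Z=a/v$. Suppose that $a>0$, which implies $M>0$. The integrand that defines $A_*^\pm$ is

$$e^{\theta a-\theta^2v^2/2}\,w(|\theta|),\qquad w(y)=\prod_s\frac{e^{y^2\tilde t_s^2/2}}{\cosh(y\tilde t_s)}.$$

The function $w$ is nondecreasing on $[0,\infty)$, because $\tanh x\le x$ for $x\ge0$.

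Let $W$ have density proportional to $\cosh(ay)e^{-y^2v^2/2}$ on $(0,\infty)$, and let $q(y)=1/(1+e^{2ay})$. Since $q$ decreases and $w$ increases,

$$p_*=\frac{\mathbb E[q(W)w(W)]}{\mathbb E\,w(W)}\le\mathbb E\,q(W)=\frac{\int_{-\infty}^0e^{\theta a-\theta^2v^2/2}\,d\theta}{\int_{-\infty}^\infty e^{\theta a-\theta^2v^2/2}\,d\theta}=\bar\Phi(Z).$$

Theorem 1 now gives the first bound in (6).

**The ordinary statistic.** Normalize $\sum_st_s^2=1$ and suppose that $R\ge z>1$. The same integrand is at most $e^{\theta(R-M)}$, so $A_*^-\le1/(R-1)$.

For a lower bound, apply $\cosh x\le e^{x^2/2}$ to all scores except $t_*$. With $y=\theta M$, the integrand is at least $e^{\theta R-\theta^2/2}$ divided by

$$e^{y-y^2/2}\cosh^2y=\tfrac14\big(e^{3y}+2e^y+e^{-y}\big)e^{-y^2/2}\le\tfrac14\big(e^{9/2}+3e^{1/2}\big)<24.$$

Thus $A_*^-+A_*^+\ge1/(24\phi(R))$, and $p_*\le24\phi(z)/(z-1)$. Theorem 1 gives the second bound.

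**The coefficient of $M$.** Fix $c<1$ and $z>0$. For a large integer $b$, let $S$ be the largest integer with the parity of $b$ such that $(b-c)/\sqrt{S+1}\ge z$. Then $(b-c)/\sqrt S=z+O(1/S)$.

For $S$ fair signs, the modified test rejects whenever their sum is at least $b$. By the continuity-corrected normal approximation to the symmetric binomial law, this event has probability

$$\bar\Phi\Big(\frac{b-1}{\sqrt S}\Big)+O(1/S)=\bar\Phi(z)+\frac{(1-c)\phi(z)}{\sqrt S}+O(1/S).$$

This exceeds $\bar\Phi(z)$ for large $b$. □

## A.3 PROOF OF PROPOSITION 3

(i) Finite variance gives $\max_s|T_s|/\sqrt S\to0$ in probability. Hence $Z$ and Student's statistic both converge in law to $\mathcal N(\delta/\sigma,1)$.

(ii) Put $\theta_0=\mu/\sigma^2$. Then $L(\theta_0)$ is the likelihood ratio of the sample against the symmetrized law, so $S^{-1}\log L(\theta_0)\to I$ almost surely.

Eventually $M>0$ and $A_*^-\le1/(\sum_sT_s-M)\le1$. Also $|(\log L)'|\le2\sum_s|T_s|$, and $1-\tanh y\ge e^{-2y}$ for $y\ge0$. Integrating over $[\theta_0,\theta_0+1/S]$ gives

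$$A_*^+\ge\frac{L(\theta_0)}S\exp\Big(-\frac2S\sum_s|T_s|-2(\theta_0+1)M\Big)=e^{SI-o(S)}.$$

Hence $\limsup S^{-1}\log p_*\le-I$.

Conversely, let $p'$ be any p-value that is valid under symmetry. A change of measure gives, for every $\epsilon>0$,

$$\mathbb P\big(p'\le e^{-S(I+2\epsilon)},\ L(\theta_0)\le e^{S(I+\epsilon)}\big)\le e^{-S\epsilon}.$$

By the Borel–Cantelli lemma, $\liminf S^{-1}\log p'\ge-I$ almost surely. This applies in particular to $p_*$. □

## A.4 PROOF OF THEOREM 4

We use two published results.

- Ehrhard's inequality (1983) implies that, for convex $f$, the function $x\mapsto\Phi^{-1}(\mathbb P(f(\xi)\le x))$ is concave.
- Horn's theorem (1954) states that if $\lambda$ majorizes $\nu$, then some real symmetric matrix has eigenvalues $\lambda$ and diagonal $\nu$.

**Closure.** The class $\mathcal K$ is closed under independent sums and nonnegative scaling. These properties pass to its convex hull and then to $\mathcal M$. An arbitrary mixture of laws in $\mathcal M$ is a weak limit of finite mixtures, by the law of large numbers applied to the mixing variable. It therefore also belongs to $\mathcal M$.

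**Members of $\mathcal M$ are right-skewed.** Condition (1) is equivalent to (10) for all continuous, nonincreasing, compactly supported $h$ on $[0,\infty)$. It is thus preserved by mixtures and weak limits, and it suffices to treat $\mathcal K$.

By Ehrhard's inequality, a law in $\mathcal K$ is that of $T=g(\xi_1)$, where $\xi_1$ is scalar standard normal and $g$ is convex and nondecreasing. Replace $g(x)$ by $\epsilon^{-1}\int_{x-\epsilon}^xg+\epsilon x$, recenter, and let $\epsilon\to0$. We may then assume that $g$ is a $C^1$ bijection of $\mathbb R$ with $g'>0$.

Its inverse $\ell$ is concave, so $\ell(x)+\ell(-x)$ is nonincreasing for $x\ge0$. Fix $a>0$.

- Suppose that $\ell(a)+\ell(-a)\ge0$. For $0<x\le a$, we have $\ell(x)\ge|\ell(-x)|$ and $\ell'(x)\le\ell'(-x)$. The density $\phi(\ell)\ell'$ of $T$ is therefore no larger at $x$ than at $-x$, which gives (1).
- Suppose that $\ell(a)+\ell(-a)<0$. For $x\ge a$, we have $\mathbb P(T>x)=\Phi(-\ell(x))\ge\Phi(\ell(-x))=\mathbb P(T<-x)$. Hence $\mathbb E[T;|T|>a]\ge0$, which gives (1) because $\mathbb ET=0$.

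**Building blocks.** Call a function *admissible* if it is a finite sum

$$\psi(u)=\sum_l\frac{c_lu^2}{1-b_lu},\qquad b_l,c_l\ge0.$$

We claim that, for admissible $\psi$ and $\kappa\ge0$, each of

$$e^{\psi},\qquad(1-\psi)^{-\kappa},\qquad\exp\Big(\frac{\kappa\psi}{1-\psi}\Big) \tag{14}$$

is, near $u=0$, the moment generating function of a law in $\mathcal M$.

For $e^\psi$, it suffices to treat one term. If $b=0$, the law is Gaussian. If $b>0$, consider the convex function

$$b\,\max\big\{(\xi_1^2+\xi_2^2)/2+\log q,\ 0\big\},\qquad 0<q<1.$$

It is zero with probability $1-q$, and otherwise exponential with mean $b$. The sum of $k$ independent centered copies, with $q=c/(kb^2)$, has moment generating function

$$\Big(1+\frac{qbu}{1-bu}\Big)^ke^{-kqbu}\ \longrightarrow\ \exp\Big(\frac{cu^2}{1-bu}\Big)\qquad(k\to\infty).$$

The second function in (14) is the mixture of $e^{x\psi}$ over a gamma variable $x$ of shape $\kappa$. The third is the mixture of $(1-\psi)^{-k}$ over a Poisson variable $k$ of mean $\kappa$. This proves the claim.

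**Quadratic forms.** By Horn's theorem, there is a matrix $\Gamma\succeq0$ with eigenvalues $\lambda$ and diagonal $\nu$. Let $\Gamma_r$ be its leading $r\times r$ block, with the empty determinant equal to 1. Half of the quadratic form has moment generating function

$$\prod_{r=1}^d\big[(1-\lambda_ru)(1+\nu_ru)\big]^{-1/2}=\prod_{r=1}^d\left[(1+\nu_ru)\,\frac{\det(I-u\Gamma_r)}{\det(I-u\Gamma_{r-1})}\right]^{-1/2}. \tag{15}$$

Fix $r$. Let $b_l$ be the positive eigenvalues of $\Gamma_{r-1}$. Let $\gamma_l$ be the coordinates, along the corresponding orthonormal eigenvectors, of the column $(\Gamma_{1r},\dots,\Gamma_{r-1,r})^\top$. Since $\Gamma_r\succeq0$, this column lies in the range of $\Gamma_{r-1}$, and $\sum_l\gamma_l^2/b_l\le\nu_r$.

By the Schur complement formula, the ratio of determinants is $1-\nu_ru-u^2\sum_l\gamma_l^2/(1-b_lu)$. Using

$$\frac{1+\nu_ru}{1-b_lu}=\frac{1+\nu_r/b_l}{1-b_lu}-\frac{\nu_r}{b_l},$$

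the $r$-th bracket on the right of (15) equals $1-\psi_r(u)$, where

$$\psi_r(u)=\nu_r\Big(\nu_r-\sum_l\frac{\gamma_l^2}{b_l}\Big)u^2+\sum_l\Big(1+\frac{\nu_r}{b_l}\Big)\frac{\gamma_l^2u^2}{1-b_lu}.$$

This function is admissible. By (14), each factor in (15) corresponds to a law in $\mathcal M$, and so does their product. □

## A.5 THE SCORE IN ONE SENSOR DIRECTION

**Lemma 7.** *Let $q\ge0$ be an integer, $w\ge0$ with $qw\le1$, $\rho\in[0,1]$ and $\mu\in\mathbb R$. Let $(U_k,V_k)$, $0\le k\le q$, be independent standard bivariate normal pairs. Suppose that their correlation is $\rho$ for $k\ge1$ and $\rho_0=qw\rho$ for $k=0$. Then $\mathcal M$ contains the law of*

$$U_0(V_0+\mu)-w\sum_{k=1}^qU_kV_k.$$

*Proof.* First let $\mu=0$. A product of standard normal variables with correlation $\rho$ has the law of $\frac12[(1+\rho)\xi^2-(1-\rho)\xi'^2]$. Twice the variable in the lemma thus has the form in Theorem 4, with

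$$\lambda_0=1+\rho_0,\quad\nu_0=1-\rho_0,\qquad\lambda_k=w(1-\rho),\quad\nu_k=w(1+\rho)\quad(1\le k\le q).$$

The two vectors have equal sums. For an index set $J$ containing 0,

$$\sum_J\lambda_k-\sum_J\nu_k=2\rho_0-2(|J|-1)w\rho\ge0.$$

For a nonempty $J$ not containing 0, we have $\sum_J\nu_k\le qw(1+\rho)\le\lambda_0$. Hence $\lambda$ majorizes $\nu$, and Theorem 4 applies.

For general $\mu$, conditioning on $U_0$ gives

$$\mathbb E\,e^{uU_0(V_0+\mu)}=D(u)^{-1/2}\exp\Big(\frac{\mu^2u^2}{2D(u)}\Big),\qquad D(u)=1-2\rho_0u-(1-\rho_0^2)u^2.$$

The shift $\mu$ therefore multiplies the moment generating function by the exponential factor. If $\rho_0=1$, its exponent is admissible. Otherwise,

$$\frac{u^2}{D(u)}=\frac1{1-\rho_0^2}\cdot\frac{\psi(u)}{1-\psi(u)},\qquad\psi(u)=\frac{(1-\rho_0^2)u^2}{1-2\rho_0u}.$$

In both cases the factor is of a type listed in (14). Closure under independent sums completes the proof. □

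## A.6 PROOF OF THEOREM 5

**One subject.** We show that every subsequence has a further subsequence along which the score, divided by a positive constant depending on $n$, converges to a law in $\mathcal M$ with no atom at zero.

Put $\mu_n=\sqrt{n/2}\,e_j^\top\Sigma_XB_n$. Passing to a subsequence, assume that $B_n\to B$. Assume also that either $\mu_n$ converges, or $\|\mu_n\|\to\infty$ and $\mu_n/\|\mu_n\|$ converges.

For each split, $\frac2n(Y_1^\top Y_1+\Lambda_Y)$ converges in probability to

$$\Omega^{-1}:=B^\top\Sigma_XB+\Sigma+2\Lambda.$$

Row $j$ of $B_n$ vanishes, so the signal cancels from $e_j^\top(X_2^\top X_2)^{-1}X_2^\top Y_2$. For split $k$, with training set $I_k$ and test set $J_k$, this gives

$$\frac n2\hat H_{jj}=\big(u_k+o_P(1)\big)\big(\Omega+o_P(1)\big)(v_k+\mu_n)^\top, \tag{16}$$

where, with $r_i=x_i\Sigma_X^{-1}e_j$,

$$u_k=\sqrt{\tfrac2n}\sum_{i\in J_k}r_i\varepsilon_i,\qquad v_k=\sqrt{\tfrac2n}\sum_{i\in I_k}\big(x_{ij}y_i-\mathbb E[x_{ij}y_i]\big).$$

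The splits divide the trials into $2^m$ cells, whose proportions tend to $2^{-m}$ in probability. The central limit theorem, applied within cells given the splits, shows that all the $u_k$ and $v_k$ have a joint centered Gaussian limit.

If $\|\mu_n\|\to\infty$, divide (16) by $\|\mu_n\|$. The average over splits then has a nondegenerate centered Gaussian limit, which belongs to $\mathcal M$.

Otherwise $\mu_n$ converges, and (a) or (c) holds. The covariance of $r_i\varepsilon_i$ is $\mathbb E[r_i^2]\,\Sigma$. Its cross-covariance with $x_{ij}y_i$ is $\Sigma$, because $\mathbb E[r_ix_{ij}]=1$. The limiting covariance of $x_{ij}y_i$ depends on the case.

- Under (a), it is $(\Sigma_X)_{jj}\,\Sigma$.
- Under (c), convergence of $\mu_n$ forces $e_j^\top\Sigma_XB=0$, so $x_{ij}$ is independent of $x_iB+\varepsilon_i$. The covariance is then $(\Sigma_X)_{jj}\,\Omega^{-1}$.

Choose sensor coordinates in which $\Sigma=I$ and $\Omega$ is diagonal. In both cases all these covariances become diagonal. The limit of the score is therefore a sum of independent terms, one per coordinate.

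In each coordinate, the standardized limits of $u_k$ and $v_k$ can be written as $(\xi_0-\xi_k)/\sqrt2$ and $(\eta_0+\eta_k)/\sqrt2$. Here the $(\xi_k,\eta_k)$ are independent standard bivariate normal pairs with a common correlation $\rho>0$. This representation matches the covariances, because halves from different splits share a quarter of the trials in the limit, while $I_k\cap J_k$ is empty.

Up to a positive factor, the coordinate thus contributes, for some $\mu\in\mathbb R$,

$$\frac1m\sum_{k=1}^m(\xi_0-\xi_k)(\eta_0+\eta_k+\mu)=(\xi_0-\bar\xi)(\eta_0+\bar\eta+\mu)-\frac1m\sum_{k=1}^m(\xi_k-\bar\xi)(\eta_k-\bar\eta),$$

where bars denote averages over $1\le k\le m$. The last sum is independent of the first product, and has the law of a sum of $m-1$ independent products with correlation $\rho$. The variables $\xi_0-\bar\xi$ and $\eta_0+\bar\eta$ have variance $1+1/m$ and correlation $\rho(m-1)/(m+1)$.

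After division by $1+1/m$, Lemma 7 applies with $q=m-1$ and $w=1/(m+1)$. The sum over coordinates therefore belongs to $\mathcal M$. It is a nonconstant polynomial in Gaussian variables, so it has no atom.

**The group.** Take a subsequence that works for all subjects, with normalizing constants $c_{s,n}$. Refine it so that each ratio $c_{s,n}/\max_rc_{r,n}$ converges. The score vector divided by $\max_rc_{r,n}$ then converges in law to a vector with independent right-skewed coordinates. Some coordinates may vanish, but the vector is almost surely nonzero.

The function $\pi_\alpha$ is bounded and scale invariant. It is also continuous at every $t\ne0$:

- A term of (5) with $t_s\ne0$ is continuous by (11) and dominated convergence.
- If $t_s=0$, some other score $t_r$ is nonzero. Its factor in (11) keeps one of $A_s^-,A_s^+$ bounded near $t$, so the $s$-th term tends to zero.

Along the subsequence, $\mathbb E\pi_\alpha$ therefore converges to its value under the limit law, which is at most $\alpha$ by Theorem 1. The initial subsequence was arbitrary, so $\limsup\mathbb E\pi_\alpha\le\alpha$. The other two claims follow from the pointwise bounds in Theorems 1 and 2. □

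## A.7 PROOF OF THEOREM 6

Under Gaussian noise, the $\hat B_k$ are independent of the residuals. Condition on $\Omega$, and choose sensor coordinates in which $\Sigma=I$ and $\Omega$ is diagonal. Then (9) is a nonnegative combination of independent terms, one per coordinate. By the closure properties of $\mathcal M$, it suffices to show that each term belongs to $\mathcal M$.

(a) Each term has the form $\sum_{k\ne k'}\sigma_k\sigma_{k'}\xi_k\xi_{k'}$, with $\sigma_k^2=c^\top(X_k^\top X_k)^{-1}c$. Its matrix $\sigma\sigma^\top-\operatorname{diag}(\sigma_k^2)$ has trace zero and at most one positive eigenvalue. That eigenvalue equals the sum of the magnitudes of the negative ones, so Theorem 4 applies.

(b) Each term is a positive multiple of $\sum_{k\ne k'}\xi_k(\eta_{k'}+\mu)$ for some $\mu\in\mathbb R$. The pairs $(\xi_k,\eta_k)$ are i.i.d. standard bivariate normal. Their correlation is positive, because $c^\top(X^\top X)^{-1}c'=c^\top c$. Rotate the run index so that its first direction is the constant vector. The sum becomes

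$$(K-1)\,U_0\big(V_0+\sqrt K\mu\big)-\sum_{k=1}^{K-1}U_kV_k,$$

with independent pairs of the same correlation. Lemma 7 applies with $q=K-1$ and $w=1/(K-1)$. □
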